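# Nonconvex Finite-Sum Composition Optimization with and without Jacobians: Matching Query Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduced methods for composition optimization evaluate Jacobians of the inner components, and a Jacobian with $d$ rows costs $d$ backpropagations. This paper asks what these Jacobians are worth. We determine, up to absolute constants, the number of inner queries needed to find an $\epsilon$-stationary point of $F(x,\frac1n\sum_jG_j(x))$, both when a query returns a Jacobian and when it returns only products with it. We assume smooth components, a Lipschitz inner average, and an outer average that is Lipschitz in its second argument and whose smoothness bound dominates the inner curvature. The lower bound covers randomized algorithms with at most $e^{d/50}$ outer queries, for small $\epsilon$, high-dimensional $x$ and at least logarithmic $d$.

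The complexity contains a term of order $n^{3/4}\epsilon^{-3/2}$ that is absent from the optimal rate for ordinary finite sums. Without Jacobians, this term grows by a factor of order $d^{1/4}$ if the Jacobians are Lipschitz in Frobenius norm, and $d^{1/2}$ if they are Lipschitz in operator norm. The $d^{1/4}$ rate is attained by using Broyden matrices as control variates.

## 1 Introduction

Consider the finite-sum composition problem

$$\min_{x\in\mathbb R^{d_1}} f(x):=F(x,G(x)),\qquad F=\frac1{n_1}\sum_{i=1}^{n_1}F_i,\qquad G=\frac1n\sum_{j=1}^nG_j, \tag{1}$$

where $G_j:\mathbb R^{d_1}\to\mathbb R^d$ and $F_i:\mathbb R^{d_1}\times\mathbb R^d\to\mathbb R$. When $F_i(x,z)$ ignores $x$, this is the finite-sum version (Lian et al. 2017) of the problem of Wang et al. (2017). Direct dependence on $x$ appears, for example, in mean-variance portfolio management. The goal is a point with $\|\nabla f(x)\|\le\epsilon$.

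Shen et al. (2018) gave two asynchronous algorithms for strongly convex composition. Both stop in every epoch to compute the whole Jacobian $\nabla G$, although the inner steps of their shared-memory algorithm need only one column. Their analysis also requires every $G_j$ to be Lipschitz. Later methods reach $O(n+\sqrt n\,\epsilon^{-2})$ queries on nonconvex problems (Zhang and Xiao 2019, 2021; see also W. Jiang et al. 2026a). They still evaluate Jacobians, and their leading coefficient grows with the Lipschitz constants of the components and with the outer curvature.

For an ordinary finite sum, variance reduction needs only vectors and no bound on the component gradients. This raises two questions. Can it do the same for compositions? If it cannot, what do the Jacobians buy?

This paper answers both questions. Scale $G$ to be $1$-Lipschitz, and let each $G_j$ be $\sigma$-Lipschitz, where $\sigma=\infty$ is allowed. Let $L$ and $L_G$ be the smoothness constants of the outer and inner components. Suppose that $\|\nabla_zF\|\le B$ and $BL_G\le L$, and let $\Delta$ bound the initial gap. Define

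$$Q:=n+\min\left\{\sqrt n\,\min(\sigma,\sqrt n)\frac{L\Delta}{\epsilon^2},\ \ nm+\sqrt n\,\frac{BL_G\Delta}{\epsilon^2}+\omega\, n^{3/4}\frac{\sqrt{LL_G}\,\Delta}{\epsilon^{3/2}}\right\}, \tag{2}$$

with $m$ and $\omega$ as follows.

| Inner query | Norm for $L_G$ | $m$ | $\omega$ |
|---|---|---|---|
| Jacobian | either | $1$ | $1$ |
| product | Frobenius | $d$ | $d^{1/4}$ |
| product | operator | $d$ | $d^{1/2}$ |

The paper makes three contributions.

- We give an algorithm, QN-VRSC, that uses $O(Q)$ inner queries in expectation. The coefficient of $\epsilon^{-2}$ in the second branch of (2) involves neither $\sigma$ nor $L$.
- We prove that $\Omega(Q)$ inner queries are necessary in all three cases. This holds for small $\epsilon$, large $d_1$ and $d\gtrsim\log(nn_1L\Delta/\epsilon^2)$, against randomized algorithms with at most $e^{d/50}$ outer queries. In particular, when $\sigma$ and $d$ are large, product queries permit no improvement on full-batch gradient descent in the number of inner queries.
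- We show that delays enter the running time additively, with no sparsity assumption. We also obtain a linear rate for strongly convex $f$ that is independent of $\sigma$.

Several ingredients come from earlier work. Zhang and Xiao (2022) corrected inner values with snapshot Jacobians, for convex outer functions. Gower et al. (2018) used curvature matrices as control variates, and Doikov et al. (2023) reused each Hessian for a number of steps equal to the dimension. Our rank-one updates are those of Broyden (1965) and Schlenkrich et al. (2010). Lemma 1 is a global form of the bounded deterioration argument (Broyden et al. 1973), related to the regret analysis of quasi-Newton methods (R. Jiang et al. 2025).

The lower bound uses the hidden chains of Carmon et al. (2020), the dense hiding of Peng et al. (2026), and Gaussian conditioning as in matrix-vector lower bounds (Braverman et al. 2020). Its new element is a chain whose links open only when the inner value is known, and in which one random matrix serves $\Theta(d)$ links.

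**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$. The projection of $z$ onto the ball with center $y$ and radius $r$ is $\operatorname{clip}(z;y,r)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We put $N=L\Delta/\epsilon^2$.

## 2 Preliminary: Oracles and Recursive Variance Reduction

An *outer query* returns $F_i(x,z)$ and $\nabla F_i(x,z)$. An *inner query* is of one of two kinds.

- A *Jacobian query* $(j,x)$ returns $G_j(x)$ and $\nabla G_j(x)\in\mathbb R^{d\times d_1}$.
- A *product query* $(j,x,\lambda,h)$ returns $G_j(x)$, $\nabla G_j(x)^T\lambda$ and $\nabla G_j(x)h$.

Thus one Jacobian can be read with $m$ queries. The product $\nabla G_j(x)h$ is included to strengthen the lower bound, and our algorithm does not use it.

The SARAH/SPIDER estimator (Nguyen et al. 2017; Fang et al. 2018) tracks $G(x_t)$ by adding sampled differences $G_j(x_t)-G_j(x_{t-1})$. A step of length $s$ produces differences as large as $\sigma s$, and the outer function amplifies the resulting error by $L$. This leads to the first branch of (2). To improve on it, one must predict the linear part of each difference and sample only the remainder.

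## 3 Our Algorithm

QN-VRSC (quasi-Newton variance reduced stochastic composition) keeps a matrix $A_j\approx\nabla G_j$ for each component, together with the current mean $\bar A=\frac1n\sum_jA_j$. An epoch consists of $\tau$ iterations and has two phases.

**Phase 1** ($\tau\mid t$). The inner value and one vector-Jacobian product are computed exactly. The matrices are recomputed only once every $m$ epochs.

**Phase 2** ($\tau\nmid t$). With $h=x_t-x_{t-1}$ and $\delta=\lambda_t-\lambda_{t-1}$, the algorithm samples the residuals

$$\begin{aligned}a_j&=G_j(x_t)-G_j(x_{t-1})-A_jh,\\ b_j&=(\nabla G_j(x_t)-A_j)^T\delta,\\ c_j&=(\nabla G_j(x_t)-\nabla G_j(x_{t-1}))^T\lambda_{t-1}.\end{aligned}$$

A sampled $a_j$ or $b_j$ first corrects an estimate and then corrects $A_j$. Each residual refers to the matrix held at the start of the line that uses it. A *fresh sample* contains each $j\in[n]$ independently with probability $1/\tau$.

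**Algorithm 1** QN-VRSC

**Input:** initial point $x_0$, step length $s$, epoch length $\tau$, iteration number $I$ divisible by $\tau$, outer batch size $b=\lceil\sqrt{n_1}\rceil$.

For $t=0,\dots,I-1$:

1. If $m\tau\mid t$, set $A_j=\nabla G_j(x_t)$ for all $j$.
2. If $\tau\mid t$, set $z_t=G(x_t)$. Otherwise draw a fresh sample $S$ and set $z_t=z_{t-1}+\bar Ah+\frac\tau n\sum_{j\in S}a_j$. Then update $A_j\leftarrow A_j+a_jh^T/\|h\|^2$ for $j\in S$.
3. Set $y_t=\operatorname{clip}(z_t;y_{t-1},4s)$, with $y_0=z_0$.
4. If $b\mid t$, set $(g_t,q_t)=(\nabla_xF,\nabla_zF)(x_t,y_t)$. Otherwise add to $(g_{t-1},q_{t-1})$ the mean of $\nabla F_i(x_t,y_t)-\nabla F_i(x_{t-1},y_{t-1})$ over $b$ independent uniform indices.
5. Set $\lambda_t=\operatorname{clip}(\operatorname{clip}(q_t;0,B);\lambda_{t-1},20Ls)$, with $\lambda_0=q_0$.
6. If $\tau\mid t$, set $u_t=\nabla G(x_t)^T\lambda_t$. Otherwise draw a fresh sample $S'$ and set $u_t=u_{t-1}+\bar A^T\delta+\frac\tau n\sum_{j\in S'}(b_j+c_j)$. Then update $A_j\leftarrow A_j+\delta b_j^T/\|\delta\|^2$ for $j\in S'$.
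7. Set $v_t=g_t+u_t$ and $x_{t+1}=x_t-sv_t/\|v_t\|$.

**Return** $\hat x=x_t$ for a uniformly random $t\in\{0,\dots,I-1\}$.

A correction with zero denominator is taken to be zero. The clipping ensures $\|\lambda_t\|\le B$ and $\|\delta\|\le20Ls$ in every run.

The algorithm as written is the *Broyden mode*, which we use for the Frobenius norm. The *lazy mode* omits the two rank-one updates and is used for the operator norm. The *plain mode* keeps $A_j=0$ throughout.

## 4 Theoretical Analysis

### 4.1 Upper Bound

**Assumption 1 (Lipschitz Gradient).** Every $\nabla F_i$ is $L$-Lipschitz in $(x,z)$. Every $G_j$ satisfies $|\nabla G_j(x)-\nabla G_j(x')|\le L_G\|x-x'\|$, where $|\cdot|$ is the Frobenius norm or the operator norm.

**Assumption 2 (Bounded Gradient).** We have $\|\nabla G\|\le1$, $\|\nabla_zF\|\le B$ and $\|\nabla G_j\|\le\sigma$ everywhere, with $\sigma\in[1,\infty]$. Moreover $BL_G\le L$.

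**Assumption 3 (Bounded Gap).** $f(x_0)-\inf f\le\Delta$.

For Lipschitz $G$, the bound $\|\nabla G\|\le1$ is a choice of units for $z$. The condition $BL_G\le L$ can be arranged by enlarging $L$. Since $\nabla f=\nabla_xF+\nabla G^T\nabla_zF$, the gradient of $f$ is Lipschitz with constant $2L+BL_G\le3L$.

The first lemma is the source of the exponent $1/4$. Over $m$ epochs a Jacobian may drift by $mL_G\tau s$. The square of this drift bounds the sum of all squared corrections, so they average only $m(L_G\tau s)^2$ per epoch.

**Lemma 1.** *Suppose Assumption 1 holds in Frobenius norm. In every run of the Broyden mode and for every $j$, the squared Frobenius norms of the rank-one updates of $A_j$ sum to at most $(I/\tau)\,m\,(L_G\tau s)^2$.*

Put $\kappa=\omega^2L_G\tau s$ in the Broyden and lazy modes, and $\kappa=\sigma$ in the plain mode.

**Lemma 2.** *Suppose Assumptions 1–2 hold. Suppose also that either $\tau=1$, or both $\tau\kappa\le\sqrt n$ and $\tau BL_G\le\sqrt nL$. Then*

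$$\frac1I\sum_t\mathbb E\|z_t-G(x_t)\|^2\le s^2,\qquad \frac1I\sum_t\mathbb E\|u_t-\nabla G(x_t)^T\lambda_t\|^2\le802L^2s^2 .$$

**Lemma 3.** *Under the conditions of Lemma 2, $\frac1I\sum_t\mathbb E\|v_t-\nabla f(x_t)\|\le86Ls$.*

These lemmas give the upper bound.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $N\ge1$. With the mode and parameters specified in Appendix B, QN-VRSC returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. It takes $O(N)$ iterations, $O(n_1+\sqrt{n_1}N)$ outer queries and, in expectation, $O(Q)$ inner queries.*

The outer count cannot be improved. Ordinary finite sums are the case $F_i(x,z)=F_i(x)$, and randomized algorithms need $\Omega(n_1+\sqrt{n_1}N)$ queries for them once $n_1$ and $N$ exceed absolute constants (Peng et al. 2026, Theorem 3.1).

**Corollary 1 (Delays).** *In the setting of Theorem 1, suppose one query can be issued per time slot and every answer arrives within $T$ slots. The delays may depend on the samples. Then the expected running time is $O(Q+n_1+\sqrt{n_1}N+TN)$ slots.*

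The speedup is therefore linear whenever $T\le\sqrt{n_1}+Q/N$. As in Tyurin et al. (2024), the queries of a batch run in any order and the master waits for the batch. For ordinary finite sums, see also W. Jiang et al. (2026b).

**Corollary 2 (Linear Rate).** *Suppose Assumptions 1–3 hold and $f$ is $\mu$-strongly convex. For $0<\eta\le\Delta/2$, restarted QN-VRSC finds $x$ with $f(x)-\min f\le\eta$. Its expected number of inner queries is*

$$O\left(\Big(nm+\sqrt n\,\frac{BL_G}{\mu}\Big)\log\frac\Delta\eta+\omega n^{3/4}\frac{\sqrt{LL_G}\,\Delta^{1/4}}{\mu^{3/4}}\right).$$

### 4.2 Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ for which the following holds in each row of the table. Let $n,n_1\ge1$, $\sigma\in[1,\infty]$ and $L,L_G,B,\Delta,\epsilon>0$ satisfy*

$$BL_G\le L,\qquad\epsilon\le cB,\qquad N\ge C,\qquad d\ge C\log(nn_1N).$$

*Let $d_1$ be sufficiently large. For every randomized algorithm that makes fewer than $cQ$ inner queries and at most $e^{d/50}$ outer queries, there is an instance satisfying Assumptions 1–3 on which $\|\nabla f(\hat x)\|>\epsilon$ with probability at least $9/10$.*

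Theorem 1 applied with accuracy $\epsilon/6$, together with Markov's inequality, gives success probability $2/3$ within a fixed budget of $O(Q)$ inner queries. Its outer count is below $e^{d/50}$ when $C$ is large. Hence **the inner query complexity is $\Theta(Q)$ under the conditions of Theorem 2.** Three special cases follow by substitution in (2).

**Corollary 3.** *Under the conditions of Theorem 2, the inner query complexity is as follows.*

1. *If $\sigma\ge\sqrt n$ and $d\ge N$, it is $\Theta(nL\Delta/\epsilon^2)$ for product queries, which is the cost of full-batch gradient descent.*
2. *If $\sigma=\infty$ and $L=L_G=B=\Delta=1$, it is $\Theta(n+\sqrt n\,\epsilon^{-2}+n^{3/4}\epsilon^{-3/2})$ for Jacobian queries.*
3. *If $\sigma=L_G=B=\Delta=1$, $L=1/\epsilon$ and $\epsilon\le n^{-1/4}d^{-1/2}$, it is $\Theta(\omega n^{3/4}\epsilon^{-2})$.*

Case 1 shows that, without Jacobians, variance reduction cannot remove the dependence on the component gradients. Case 2 shows that Jacobians remove it, although composition remains harder than summation for $n^{-1/2}\ll\epsilon\ll n^{-1/6}$. Case 3 has Lipschitz components and the outer curvature typical of a smoothed penalty. There the first branch of (2) costs $\sqrt n\,\epsilon^{-3}$, and one Jacobian is worth $\Theta(d^{1/4})$ products under Frobenius smoothness.

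## 5 Conclusion

We have given matching upper and lower bounds on the inner queries needed for nonconvex finite-sum composition, with Jacobian queries and with product queries. Broyden control variates attain the bound under Frobenius smoothness, and lazy Jacobians attain it under operator-norm smoothness.

The results count queries. QN-VRSC stores $n$ matrices of size $d\times d_1$, so it is suited to components that are expensive to evaluate. The lower bound uses a nonconvex outer function that depends directly on a high-dimensional $x$, and it does not cover sublogarithmic $d$. We do not claim that Corollary 2 is optimal.

## Appendix A: Some Basic Lemmas

**Lemma 4.** *Let $\|p_t-p_{t-1}\|\le\nu$, $y_0=p_0$ and $y_t=\operatorname{clip}(z_t;y_{t-1},4\nu)$. If $\frac1I\sum_{t<I}\mathbb E\|z_t-p_t\|^2\le\nu^2$, then $\frac1I\sum_{t<I}\mathbb E\|y_t-p_t\|\le8\nu$.*

*Proof.* Write $e_t=\|z_t-p_t\|$ and $E_t=\|y_t-p_t\|$. We claim that $E_t\le\max\{E_{t-1}-\nu,3e_t\}$. This is clear if $y_t=z_t$. Otherwise let $D=\|y_{t-1}-p_t\|\le E_{t-1}+\nu$. Then $y_t=(1-\alpha)y_{t-1}+\alpha z_t$ with $4\nu/(D+e_t)\le\alpha<1$, so

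$$E_t\le(1-\alpha)D+\alpha e_t .$$

This is at most $3e_t$ if $D<3e_t$, and at most $D-2\nu$ if $D\ge3e_t$. The claim follows.

By induction, $E_t\le\sum_{i\le t}(3e_i-(t-i)\nu)_+$. Hence $\sum_tE_t\le\sum_t(3e_t+9e_t^2/(2\nu))$. Take expectations and apply the Cauchy–Schwarz inequality. ∎

The other two lemmas serve the lower bound. Fix smooth functions $\psi$ and $\chi$ with the following properties.

- $0\le\psi\le1$, with $\psi=0$ on $(-\infty,\frac14]$ and $\psi=1$ on $[\frac12,\infty)$.
- $\chi=0$ on $[-1,1]$, with $0\le\chi'\le1$ everywhere and $\chi'=1$ outside $(-2,2)$.

Let $\rho_r(\xi)=\xi/\sqrt{1+\|\xi\|^2/r^2}$. This map has norm below $r$, is $1$-Lipschitz, and has a $(C/r)$-Lipschitz Jacobian in operator norm.

A *link* of length $r_l\ge8$ consists of its own block of variables $\xi_l\in\mathbb R^D$ and a unit vector $u_l\in\mathbb R^D$. Put

$$t_l=\langle u_l,\rho_{r_l}(\xi_l)\rangle,\qquad\theta_l=\tfrac\pi2\psi(t_l/r_l).$$

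The link is *idle* if $|t_l|<2$, in which case $\theta_l$ vanishes locally. It is *complete* if $t_l\ge r_l/2$, in which case $\theta_l=\pi/2$.

The *selector* of a list of $k\ge0$ links is the probability vector $\Theta_l=\alpha_l^2$, $l\in[k+1]$, where

$$\alpha_l=\cos\theta_l\prod_{i<l}\sin\theta_i,\qquad\theta_{k+1}:=0 .$$

If every link is idle or complete, the selector is concentrated on the first idle link, or on $k+1$ if there is none. If link $l$ is idle, all later weights vanish locally.

**Lemma 5.** *Suppose all links of a selector have length at least $r$. Then $\sum_l|D\Theta_l[h]|\le C\|h\|/r$, whether the weights are viewed as functions of $(t_l)$ or of $(\xi_l)$.*

*Moreover, let $\varphi_l$ be smooth vector functions of $\xi$ and possibly other variables. Suppose $\|\varphi_l\|\le M_0$, $|\nabla\varphi_l|\le M_1$, and $\nabla\varphi_l$ is $M_2$-Lipschitz in $|\cdot|$. Then $\Phi=\sum_l\Theta_l\varphi_l$ satisfies $\|\nabla\Phi\|\le CM_0/r+\max_l\|\nabla\varphi_l\|$, and $\nabla\Phi$ is $C(M_0/r^2+M_1/r+M_2)$-Lipschitz in $|\cdot|$.*

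*Proof.* The map $\theta\mapsto\alpha$ is the spherical coordinate map. We have $\partial_l\alpha=P_le_l'$, where $P_l=\prod_{i<l}\sin\theta_i$, the vectors $e'_l$ are orthonormal, and $e'_l$ depends only on $\theta_l,\dots,\theta_k$. Thus $\|\nabla\alpha\|\le1$. Also $\|\nabla P_l\|\le1$, because $P_l$ is a coordinate of the same map with $l-1$ angles.

For $i<l$ we have $\partial_i\partial_l\alpha=(\partial_iP_l)e_l'$, and $\|\partial_l^2\alpha\|\le1$. Therefore $\|D^2\alpha[h,h']\|\le3\|h\|\|h'\|$. In the variable $\theta$ we also get $\sum_l|D\Theta_l[h]|\le2\|\alpha\|\|D\alpha[h]\|\le2\|h\|$.

Let $V$ be a fixed matrix with columns $V_l$ of norm at most one. Then

$$\sum_lV_l\nabla\Theta_l^T=2V\operatorname{diag}(\alpha)\nabla\alpha .$$

Since $\|V\operatorname{diag}(a)\|_F\le\|a\|$, this matrix has Frobenius norm at most $2$. Its derivative along $h$ has Frobenius norm at most $8\|h\|$. The map $\xi\mapsto\theta$ acts blockwise, with first and second derivatives bounded by $C/r$ and $C/r^2$. In the variable $\xi$, the two bounds become $C/r$ and $C\|h\|/r^2$. The first claim of the lemma follows by the same chain rule.

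Finally, $\nabla\Phi=\sum_l\varphi_l\nabla\Theta_l^T+\sum_l\Theta_l\nabla\varphi_l$, and its derivative along $h$ is

$$\sum_l\Big(\varphi_l\,D\nabla\Theta_l[h]^T+(\nabla\varphi_lh)\nabla\Theta_l^T+D\Theta_l[h]\,\nabla\varphi_l+\Theta_l\,D\nabla\varphi_l[h]\Big).$$

Apply the preceding bounds to each sum. ∎

For links $1,\dots,M$ and a constant $\Gamma\ge1$, define

$$U(\xi)=\sum_{l=1}^M\Big(\frac{\|\xi_l\|^2}{4r_l}-\Gamma\chi(t_l)\Big).$$

This function is $C\Gamma$-smooth, with $U(0)=0$ and $U\ge-\Gamma\sum_lr_l$.

**Lemma 6.** *Let $f=U(\xi)+H(t_1,\dots,t_M,w)$, where $|\partial H/\partial t_l|\le\Gamma-1$. Suppose link $l$ is not complete, and either it is not idle or $\partial H/\partial t_l\le-1$. Then $\|\nabla f\|\ge1/10$.*

*Proof.* In both cases $\beta:=\Gamma\chi'(t_l)-\partial H/\partial t_l\ge1$. Write $\rho=\rho_{r_l}(\xi_l)/r_l$, $a=\langle u_l,\rho\rangle<\frac12$ and $\varsigma=(1-\|\rho\|^2)^{-1/2}\ge1$. Then

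$$g:=\nabla_{\xi_l}f=-\frac\beta\varsigma(u_l-a\rho)+\frac\varsigma2\rho .$$

If $a\le-\frac12$, then $\langle g,u_l\rangle\le-\frac14$. If $|a|<\frac12$, then

$$\langle g,u_l-\tfrac23\rho\rangle=-\frac\beta\varsigma\Big(1-a^2-\frac{2a}{3\varsigma^2}\Big)+\frac\varsigma2\Big(a-\frac23\Big)+\frac1{3\varsigma}\le-\frac{\varsigma+1/\varsigma}{12}\le-\frac16 .$$

Since $\|u_l-\frac23\rho\|\le\frac53$, the claim follows. ∎

## Appendix B: Convergence Analysis for Section 4.1

**Proof of Lemma 1.** Consider the $m'\le m$ epochs from one recomputation of $A_j$ until the next recomputation or the end of the run. Let

$$J_t=\nabla G_j(x_t),\qquad J_{t-1/2}=\int_0^1\nabla G_j\big(x_{t-1}+\vartheta(x_t-x_{t-1})\big)\,d\vartheta .$$

Consecutive terms of the sequence $J_{t-1},J_{t-1/2},J_t,\dots$ differ by at most $L_Gs/2$ in Frobenius norm. Its total length over these epochs is at most $m'L_G\tau s$, and $A_j$ starts at its first term.

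The update in line 2 is the orthogonal projection of $A_j$ onto $\{A:Ah=J_{t-1/2}h\}$. The update in line 6 is the orthogonal projection onto $\{A:A^T\delta=J_t^T\delta\}$. Each affine space contains the current term $J$ of the sequence. By Pythagoras' theorem, an update decreases $\|A_j-J\|_F^2$ by exactly its own squared norm.

Let $\Sigma$ be the sum of the squared norms of the updates so far. The quantity $(\Sigma+\|A_j-J\|_F^2)^{1/2}$ starts at zero and is unchanged by an update. When $J$ moves, it grows by at most the distance moved. Hence $\Sigma\le(m'L_G\tau s)^2$. Summing over the recomputations and using $\sum m'^2\le mI/\tau$ completes the proof. ∎

**Proof of Lemma 2.** If $\tau=1$, both errors vanish, so let $\tau>1$. Regard the residuals as defined for all $j$, sampled or not. We first show that

$$\frac1{nI}\,\mathbb E\sum_{\tau\nmid t}\sum_j\|a_j\|^2\le\kappa^2s^2,\qquad\frac1{nI}\,\mathbb E\sum_{\tau\nmid t}\sum_j\|b_j\|^2\le\kappa^2(20Ls)^2. \tag{3}$$

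In the plain mode this follows from $\|\nabla G_j\|\le\sigma$. In the lazy mode it follows from $\|\nabla G_j-A_j\|\le mL_G\tau s=\kappa$ on the segment $[x_{t-1},x_t]$.

In the Broyden mode, each residual is determined before the sample that uses it is drawn. The expected sum over all $j$ is therefore $\tau$ times the expected sum over the sampled $j$. The two updates have Frobenius norms $\|a_j\|/\|h\|$ and $\|b_j\|/\|\delta\|$, where $\|h\|\le s$ and $\|\delta\|\le20Ls$. Lemma 1 now gives (3) with $\kappa^2=m(L_G\tau s)^2$.

The error $z_t-G(x_t)$ is zero at the start of each epoch. Within the epoch its increments are

$$\frac1n\sum_j(\tau\mathbf 1_{j\in S}-1)a_j .$$

These are martingale differences with conditional second moment $\frac{\tau-1}{n^2}\sum_j\|a_j\|^2$. Each increment affects at most $\tau$ iterations. By (3),

$$\frac1I\sum_t\mathbb E\|z_t-G(x_t)\|^2\le\frac{\tau^2\kappa^2s^2}{n}\le s^2 .$$

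For the second error, note that

$$\nabla G(x_t)^T\lambda_t-\nabla G(x_{t-1})^T\lambda_{t-1}=\bar A^T\delta+\frac1n\sum_j(b_j+c_j),\qquad\|c_j\|\le BL_Gs .$$

The same argument bounds its mean square by $\frac{2\tau^2}n\big(400\kappa^2L^2s^2+B^2L_G^2s^2\big)\le802L^2s^2$. ∎

**Proof of Lemma 3.** All averages below are over $t$ and the randomness. Lemma 4 with $p_t=G(x_t)$ and $\nu=s$ shows that $\|y_t-G(x_t)\|$ averages at most $8s$.

The point $(x_t,y_t)$ moves by at most $5s$ per iteration. The error $(g_t,q_t)-\nabla F(x_t,y_t)$ is a sum of fewer than $b$ martingale differences, each with second moment at most $(5Ls)^2/b$. Its second moment is therefore at most $(5Ls)^2$.

Projecting $q_t$ onto the ball of radius $B$ does not increase its error. Lemma 4 with $p_t=\nabla_zF(x_t,y_t)$ and $\nu=5Ls$ shows that $\|\lambda_t-\nabla_zF(x_t,y_t)\|$ averages at most $40Ls$. Since $\|\nabla G\|\le1$,

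$$\begin{aligned}\|v_t-\nabla f(x_t)\|\le{}&\|g_t-\nabla_xF(x_t,y_t)\|+\|u_t-\nabla G(x_t)^T\lambda_t\|\\&+\|\lambda_t-\nabla_zF(x_t,y_t)\|+\sqrt2L\|y_t-G(x_t)\|.\end{aligned}$$

The four terms average at most $5Ls$, $29Ls$, $40Ls$ and $12Ls$. ∎

**Proof of Theorem 1.** Set $s=\epsilon/(400L)$ and $I_0=\lceil800N\rceil$. Use the plain mode if the first branch of (2) is the smaller one. Otherwise use the Broyden or lazy mode, according to the norm. Let

$$\tau=\max\{1,\lfloor\min(I_0,\tau_*)\rfloor\},\qquad \tau_*=\begin{cases}\sqrt n/\sigma&\text{in the plain mode,}\\[2pt] \min\Big\{\dfrac{\sqrt nL}{BL_G},\dfrac{n^{1/4}}{\omega\sqrt{L_Gs}}\Big\}&\text{otherwise,}\end{cases}$$

and let $I=\tau\lceil I_0/\tau\rceil\le2I_0$. The conditions of Lemma 2 hold. Since $f$ is $3L$-smooth,

$$f(x_{t+1})\le f(x_t)-s\|\nabla f(x_t)\|+2s\|v_t-\nabla f(x_t)\|+\tfrac32Ls^2 .$$

Summing over $t$ and applying Lemma 3 gives $\mathbb E\|\nabla f(\hat x)\|\le\Delta/(sI)+174Ls\le\epsilon$.

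Line 4 makes at most $n_1\lceil I/b\rceil+2bI=O(n_1+\sqrt{n_1}N)$ outer queries. Lines 2 and 6 make at most $7n$ inner queries per epoch in expectation. Line 1 is absent in the plain mode, and otherwise makes $nm\lceil I/(m\tau)\rceil\le nm+nI/\tau$ queries. Finally,

$$\frac{nI}\tau=O\big(n+nN\min\{1,1/\tau_*\}\big).$$

Substituting $\tau_*$ gives the corresponding branch of (2). ∎

**Proof of Corollary 1.** Each iteration has three batches of queries: lines 1–2, line 4 and line 6. No query depends on an answer from its own batch. A batch of $k$ queries takes at most $k+T$ slots, and the iterates do not depend on the order of the answers. There are $O(N)$ batches. ∎

**Proof of Corollary 2.** Suppose the current gap is at most $\Delta_i=2^{-i}\Delta$. Apply the second branch of Theorem 1 with $\epsilon=\frac12\sqrt{\mu\Delta_i}$, so that $N=4L/\mu\ge1$. Compute the exact gradient at the output. Repeat from the same starting point until its norm is at most $\sqrt{\mu\Delta_i}$.

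By Markov's inequality, at most two trials are needed in expectation. Strong convexity bounds the new gap by $\Delta_i/2$. Sum the costs over $i<\lceil\log_2(\Delta/\eta)\rceil$. The last term of (2) contributes a geometric series in $\Delta_i^{1/4}$. ∎

## Appendix C: Lower Bound Analysis for Section 4.2

All outer components are equal in this appendix, and $x_0=0$. We construct a random instance in normalized units and rescale it afterwards.

### C.1 The main instance

Let $(k,K)=(d,\lfloor d/64\rfloor)$ for product queries, and $(k,K)=(1,1)$ for Jacobian queries. Fix an integer $1\le M\le N$ and a length $r\ge r_0$, where $r_0$ is a large absolute constant. Put $R=Kr$.

Divide the links $1,\dots,M$ into consecutive groups of $K$, the last possibly shorter. Write $p(l)=\lceil l/K\rceil$ for the group of link $l$. The last link of each group other than the final group is *long* and has length $R$. All other links have length $r$. Thus $\sum_lr_l\le2Mr$.

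Let $(\Lambda_p)$ be the selector of the long links, which has one weight per group. Within each group, let $(\Theta_l)$ be the selector of all its links except the last, which has one weight per link of the group.

Draw the following objects independently:

- uniform unit vectors $u_l\in\mathbb R^D$ and $v_l\in\mathbb R^k$;
- matrices $Z_{j,p}\in\mathbb R^{d\times k}$ with independent $\mathcal N(0,n/(dr^2))$ entries.

Let $\bar Z_p=\frac1n\sum_jZ_{j,p}$, and define the *key* $z_l^*=\bar Z_{p(l)}\rho_R(rv_l)$. Let $\zeta:\mathbb R^d\to[0,1]$ be a smooth radial function with a fixed profile, equal to $1$ for $\|z\|\le\frac1{16}$ and to $0$ for $\|z\|\ge\frac18$. Put $V(w)=\sqrt{r^2+\|w\|^2}$. For $x=(\xi,w)$ with $w\in\mathbb R^k$, define

$$G_j(x)=\sum_p\Lambda_pZ_{j,p}\,\rho_R(w),$$

$$F(x,z)=U(\xi)+V(w)+\sum_{l=1}^M\Lambda_{p(l)}\Theta_l\Big[V(w-rv_l)-V(w)-5\,\zeta(z-z_l^*)\arctan t_l\Big].$$

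When link $l$ is selected, the objective pulls $w$ toward $rv_l$. There $G(x)$ equals the key, and the last term creates a slope along $u_l$. An algorithm sees this slope only if it queries $F$ near the key.

Let $\mathcal E$ be the event that $\|Z_{j,p}\|\le3\sqrt n/r$ and $\|\bar Z_p\|\le3/r$ for all $j,p$. A standard Gaussian $d\times k$ matrix with $k\le d$ has norm above $3\sqrt d$ with probability at most $e^{-d/2}$. Hence $\Pr(\mathcal E)\ge1-(n+1)Me^{-d/2}$.

**Lemma 7.** *For suitable absolute constants $\Gamma$ and $r_0$, the following statements hold on $\mathcal E$.*

1. *$F$ is $C$-smooth, $\|\nabla_zF\|\le C$, and $f(0)-\inf f\le CMr$.*
2. *$\|\nabla G\|\le C/r$ and $\|\nabla G_j\|\le C\sqrt n/r$. Each $\nabla G_j$ is $C\sqrt n/(\omega^2r^2)$-Lipschitz in $|\cdot|$.*
3. *If $|t_M|<1$, then $\|\nabla f(x)\|\ge1/100$.*

*Proof.* Each bracket in $F$ is bounded by $Cr$, and its first two derivatives are bounded by $C$. Applying Lemma 5 to $\Theta$ and then to $\Lambda$ gives the smoothness of $F$. The bound on $\nabla_zF$ holds because the weights sum to one. The gap bound follows from $U\ge-2\Gamma Mr$.

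For part 2, apply Lemma 5 to the long links with $\varphi_p=Z_{j,p}\rho_R(w)$. It gives $\|\nabla G_j\|\le C\max_p\|Z_{j,p}\|$, and a Lipschitz constant $C\max_p|Z_{j,p}|/R$ for $\nabla G_j$. The same argument applies to $G$. We have $\|Z\|_F\le\sqrt k\|Z\|$ and $R=Kr$. Moreover $\omega^2\asymp K/\sqrt k$ for the Frobenius norm and $\omega^2\asymp K$ for the operator norm. This proves part 2.

For part 3, write $f=U+H(t,w)$. Lemma 5 and the bounds above give $|\partial H/\partial t_l|\le C$. Since $H$ does not involve $\Gamma$, we may choose $\Gamma=C+1$. By Lemma 6, it remains to treat points at which every link is idle or complete.

Link $M$ is idle. The selectors therefore choose the first group whose last link is idle, and then the first idle link $l$ of that group. At such a point $G(x)=\bar Z_{p(l)}\rho_R(w)$, and all weights are locally constant in $t_l$. There are two cases.

- If $\|w-rv_l\|\le r/48$, then $\|G(x)-z_l^*\|\le\frac1{16}$. Hence $\partial H/\partial t_l=-5/(1+t_l^2)\le-1$, and Lemma 6 applies.
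- Otherwise $\|\nabla_wf\|\ge\|\nabla V(w-rv_l)\|-C/r\ge\frac1{49}-C/r_0\ge\frac1{100}$. ∎

**Lemma 8.** *Let $d\ge C\log(nN)$, let $N\ge C$, and let $D$ be sufficiently large. Suppose an algorithm makes fewer than $M\lceil n/8\rceil$ inner queries and at most $e^{d/50}$ outer queries. With probability at least $9/10$, the event $\mathcal E$ holds and the output satisfies $|t_M|<1$.*

*Proof.* Fix the coins of the algorithm. We answer its queries by a simulation with stages $l=1,\dots,M$. A stage ends as soon as $\lceil n/8\rceil$ inner queries have been answered in it, so stage $M$ never ends.

At the start of stage $l>1$, the simulator reads $u_{l-1}$ and all products $Z_{j,p(l-1)}v_{l-1}$, and thus learns $z^*_{l-1}$. If $l$ begins a group, it also reads all matrices of the previous group. After this, in every stage, it reads $v_l$.

During stage $l$, the simulator answers as if $t_l,\dots,t_M$ and $\zeta(z-z_l^*)$ were identically zero. Only links up to $l$ and groups up to $p(l)$ then carry weight. An outer answer needs no further information. For a product query to component $j$, the simulator reads two right products and one left product of $Z_{j,p(l)}$. For a Jacobian query, it reads that whole matrix.

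Call a query in stage $l$ *lucky* if $|t_i|\ge1$ for some $i\ge l$, or if it is an outer query with $\|z-z_l^*\|\le\frac18$. Near any other query point, the simulated and true functions agree. The two runs therefore coincide until the first lucky query, and it suffices to bound probabilities in the simulation.

*Guessing a direction.* For $i\ge l$, the vector $u_i$ is independent of everything read so far. By Chebyshev's inequality, $|t_i|\ge1$ has probability at most $R^2/D$. A union bound over all links, all queries and the output is below $1/100$ for large $D$.

*Guessing a key.* At the time of an outer query in stage $l$, let $W_j\subseteq\mathbb R^k$ and $P_j\subseteq\mathbb R^d$ be the spans of the vectors by which $Z_{j,p(l)}$ has been multiplied on the right and on the left. Every observation of these matrices is an adaptively chosen linear measurement of one of them. Conditioning on a linear measurement of an isotropic Gaussian vector leaves its orthogonal component unchanged in law. By induction, given the history, the matrices are independent and

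$$Z_{j,p(l)}\ \overset{\text{law}}{=}\ (\text{a known matrix})+\Pi_{P_j}^\perp Z_j'\,\Pi_{W_j}^\perp .$$

Here $Z'_j$ is a fresh copy, and $\Pi^\perp$ projects onto the orthogonal complement. Since $\rho_R(rv_l)=\gamma rv_l$ with $\frac12\le\gamma^2\le1$, the key is conditionally Gaussian with covariance

$$\Sigma=\frac{\gamma^2}{nd}\sum_j\|\Pi_{W_j}^\perp v_l\|^2\,\Pi_{P_j}^\perp\preceq\frac1d\,\mathrm{Id} .$$

We claim that $\operatorname{tr}\Sigma\ge1/9$ at all outer queries, except on an event of probability at most $nMe^{-cd}$.

For Jacobian queries, each group has a single stage. More than $7n/8$ of its matrices are unread, and the claim follows.

For product queries, call $j$ *good* if it has received no query in this stage and at most $d/16$ queries during the stages of this group. These stages contain at most $K\lceil n/8\rceil\le nd/64$ inner queries. So at least $n-n/8-n/4>n/2$ components are good. For a good $j$,

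$$\dim P_j\le d/16,\qquad\dim W_j\le d/8+K\le d/4,$$

and $W_j$ has not changed since before $v_l$ was read.

A uniform unit vector has squared projection above $\frac12$ on a fixed subspace of dimension at most $d/4$ with probability at most $e^{-cd}$. Take a union bound over all stages and all $j$ with $\dim W_j\le d/4$ at the start of the stage. Outside this event,

$$\operatorname{tr}\Sigma\ge\tfrac12\cdot\tfrac12\cdot\tfrac12\cdot\tfrac{15}{16}\ge\tfrac19,$$

which proves the claim.

On any history with $\operatorname{tr}\Sigma\ge1/9$, the query point $z$ is determined. Markov's inequality and the bound $1+a\ge2^a$ on $[0,1]$ give

$$\Pr\big(\|z-z_l^*\|\le\tfrac18\big)\le e^{d/128}\,\mathbb E e^{-d\|z-z_l^*\|^2/2}\le\frac{e^{d/128}}{\sqrt{\det(\mathrm{Id}+d\Sigma)}}\le e^{d/128}2^{-d/18}\le e^{-d/40}.$$

The total failure probability is at most

$$\tfrac1{100}+nMe^{-cd}+e^{d/50-d/40}+(n+1)Me^{-d/2}\le\tfrac1{10}.\qquad∎$$

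### C.2 Proof of Theorem 2

Write $Q=n+\min\{X,\ nm+Y_1+Y_2\}$, where

$$X=\sqrt n\min(\sigma,\sqrt n)\,N,\qquad Y_1=\sqrt n\,\frac{BL_G}{L}\,N,\qquad Y_2=\omega n^{3/4}\sqrt{\frac{L_G\epsilon}{L}}\;N .$$

Rescale the main instance to

$$x\mapsto\ell\,G_j(x/\ell),\qquad(x,z)\mapsto200\epsilon\ell\,F(x/\ell,z/\ell),\qquad\ell=C\epsilon/L .$$

By Lemma 7, the new outer function is $L$-smooth and has $\|\nabla_zF\|\le C\epsilon\le B$. The gradient of the new objective has norm at least $2\epsilon$ whenever $|t_M|<1$. The remaining parts of Assumptions 1–3 hold on $\mathcal E$ if

$$r\ge C\max\Big\{1,\frac{\sqrt n}\sigma\Big\},\qquad r\ge C\,\frac{n^{1/4}}\omega\sqrt{\frac L{L_G\epsilon}},\qquad M\le\frac{cN}r . \tag{4}$$

By Lemma 8 and averaging over the instance, an algorithm with fewer than $Mn/8$ inner queries fails with probability at least $9/10$ on some admissible instance. We derive four lower bounds.

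**(a) The bound $cn$.** Take $M=1$ and $r=r_0$. Before rescaling, replace each $G_j$ by the constant $Z_{j,1}\rho_R(rv_1)$. The conditions on $G_j$ are then trivial, and the gap condition holds because $N\ge C$. Now $G\equiv z_1^*$, so Lemma 6 gives part 3 of Lemma 7. Each inner answer is one right product, so the proof of Lemma 8 is unchanged.

In (b)–(d), if the chosen $M$ is zero, the claimed bound is $O(n)$ and follows from (a).

**(b) The bound $c\min\{X,Y_2\}$.** Take the least $r$ allowed by the first two conditions of (4), and $M=\lfloor cN/r\rfloor$. Then $Mn\asymp nN/r\asymp\min\{X,Y_2\}$.

**(c) The bound $c\min\{X,nm\}$.** Take $r=C\max\{1,\sqrt n/\sigma\}$ and $M=\min\{K,\lfloor cN/r\rfloor\}$. There is a single group and no long link, so $R$ occurs only in $\rho_R$. We may enlarge $R$ until the $L_G$ condition holds, and all other estimates remain valid. Since $K\asymp m$, we get $Mn\asymp\min\{nm,X\}$.

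**(d) The bound $cY_1$.** We have $Y_1\le X$ and $Y_1/Y_2\le(B/(\sqrt n\,\epsilon))^{1/2}$. So (b) already gives this bound unless $\epsilon\le c_1B/\sqrt n$, where $c_1$ is a small absolute constant of our choice. In that case we use a version of the construction of Peng et al. (2026), localized so that the components are Lipschitz.

Take $M$ links of length $8$, and let $\Theta$ be the selector of the first $M-1$. For each $l$, independently draw a uniformly random orthonormal frame $e_{l,1},\dots,e_{l,n}$ in $\mathbb R^D$. Put

$$u_l=\frac1{\sqrt n}\sum_je_{l,j},\qquad H_j(\xi)=-\sqrt n\sum_l\Theta_l\,\langle e_{l,j},\rho_8(\xi_l)\rangle .$$

The mean of the $H_j$ is $H=-\sum_l\Theta_lt_l$. By Lemma 5, each $H_j$ is $C\sqrt n$-Lipschitz and $C\sqrt n$-smooth, and $|\partial H/\partial t_l|\le C$.

Choose $\Gamma=C+1$. Then $\|\nabla(U+H)\|\ge1/10$ whenever $|t_M|<1$. Indeed, either some link is neither idle nor complete, or the first idle link $l$ has $\partial H/\partial t_l=-1$. Lemma 6 applies in both cases.

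Let $\ell=C\sqrt n\,\epsilon/(BL_G)$. Let the first coordinate of $G_j(x)$ be $(20\epsilon\ell/B)H_j(x/\ell)$, and let its other coordinates vanish. Set

$$F(x,z)=20\epsilon\ell\,U(x/\ell)+Bz_1 .$$

Then $\|\nabla G_j\|\le C\sqrt n\,\epsilon/B\le1$, and $\nabla G_j$ is $L_G$-Lipschitz in both norms. The function $F$ is $BL_G$-smooth, hence $L$-smooth. The gap is at most $CM\epsilon\ell\le\Delta$ for $M=\lfloor cY_1/n\rfloor$. The gradient has norm at least $2\epsilon$ whenever $|t_M|<1$.

Simulate the oracle in stages of $\lceil n/256\rceil$ inner queries. In stage $l$ the simulator knows the frames before $l$, and sets $\theta_i$ and $\chi(t_i)$ to zero for $i\ge l$. An inner query to component $j$ then requires only $e_{l,j}$, and an outer query requires nothing new. The answer is correct whenever $|t_i|<1$ for all $i\ge l$.

When a query or the output is chosen, fewer than $n/256$ vectors of frame $l$ have been read. They contribute a vector of norm below $1/16$ to $u_l$, and hence less than $1/2$ to $|t_l|$. The rest of $u_l$ has norm at most one and a uniform direction in a subspace of dimension at least $D-n$. Later frames are unread. Therefore $\Pr(|t_i|\ge1)\le C/(D-n)$ for each $i\ge l$.

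For large $D$, a union bound shows that an algorithm with fewer than $Mn/256$ inner queries fails with probability at least $9/10$. This proves (d).

Finally, $Q\le n+\min\{X,Y_2\}+\min\{X,nm\}+Y_1$. The largest of the four bounds is therefore at least $cQ$. ∎

## References

Braverman M, Hazan E, Simchowitz M, Woodworth B (2020) The gradient complexity of linear regression. COLT.

Broyden CG (1965) A class of methods for solving nonlinear simultaneous equations. Math Comp 19.

Broyden CG, Dennis JE, Moré JJ (1973) On the local and superlinear convergence of quasi-Newton methods. J Inst Math Appl 12.

Carmon Y, Duchi JC, Hinder O, Sidford A (2020) Lower bounds for finding stationary points I. Math Program 184.

Doikov N, Chayti EM, Jaggi M (2023) Second-order optimization with lazy Hessians. ICML.

Fang C, Li CJ, Lin Z, Zhang T (2018) SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS.

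Gower R, Le Roux N, Bach F (2018) Tracking the gradients using the Hessian: A new look at variance reducing stochastic methods. AISTATS.

Jiang R, Mokhtari A, Patitucci F (2025) Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods. STOC.

Jiang W, Yang S, Yang W, Wang Y, Wan Y, Li Z, Zhang L (2026a) Projection-free multi-level algorithms for stochastic constrained compositional optimization. arXiv:2609.15679.

Jiang W, Yu D, Li Z (2026b) Variance reduction with delayed feedback for non-convex optimization. arXiv:2610.28510.

Lian X, Wang M, Liu J (2017) Finite-sum composition optimization via variance reduced gradient descent. AISTATS.

Nguyen LM, Liu J, Scheinberg K, Takáč M (2017) SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML.

Peng Y, Tang Z, Jia W (2026) Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

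Schlenkrich S, Griewank A, Walther A (2010) On the local convergence of adjoint Broyden methods. Math Program 121.

Shen S, Xu L, Liu J, Guo J, Ling Q (2018) Asynchronous stochastic composition optimization with variance reduction. arXiv:1811.06396.

Tyurin A, Gruntkowska K, Richtárik P (2024) Freya PAGE: First optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations. arXiv:2405.15545.

Wang M, Fang EX, Liu H (2017) Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. Math Program 161.

Zhang J, Xiao L (2019) A stochastic composite gradient method with incremental variance reduction. NeurIPS.

Zhang J, Xiao L (2021) Multi-level composite stochastic optimization via nested variance reduction. SIAM J Optim 31; arXiv:1908.11468.

Zhang J, Xiao L (2022) Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. Math Program 195.
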